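# Exponential Lower Bounds for Evaluating the Optimal Matching under Dependent Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan, Ma, Xia and Xu (2025) showed that, under sample size and signal-to-noise conditions, random matchings support inference for a low-rank reward matrix about as well as independently sampled entries. We show that without these conditions the two designs can differ exponentially in the rank $r$. Our target is the average reward of the best matching. Mean rewards lie in $[0,1]$, the noise law is known, and the market grows with its rank and aspect ratio fixed.

Independent entries amounting to any fixed fraction of one matching give uniformly valid confidence intervals of vanishing length. By contrast, under Gaussian noise of variance $\sigma^2$, worst-case accuracy $1/r$ requires $\min\{2^{\Omega(r)},\sigma^2/18\}$ matchings, and accuracy $1/50$ requires $\min\{2^{\Omega(\sqrt r)},\sigma^2/18\}$. At every noise level, $O((9/\varepsilon)^{r+2})$ matchings suffice for accuracy $\varepsilon$. For 0/1 reward matrices, consistent estimation takes $2^{\Theta(r)}$ matchings in the worst case, even without noise. Under a completeness condition, which holds when the latent types have densities, three matchings suffice for estimation and four for shrinking confidence intervals. For $r\ge12$, neither number can be lowered over the complete class. The upper bounds come with neither a convergence rate nor an efficient algorithm.

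## 1 Introduction

A centralized platform assigns participants to tasks in repeated rounds and records a noisy reward for each pair it forms. Before investing in a better assignment, it would like to know how much there is to gain. A volunteer service that matches at random, for example, needs a benchmark for its current performance. The natural benchmark is the reward of the best assignment.

Duan et al. (2025) describe such a platform by a low-rank matrix $M\in\mathbb R^{d_1\times d_2}$, observed along $T$ random matchings. Let $\mathcal M^{\mathsf{oto}}$ be the set of 0/1 matrices that give each participant a different task. The benchmark, per participant, is the *optimal value*
$$
V(M)=\frac1{d_1}\max_{Q\in\mathcal M^{\mathsf{oto}}}\langle M,Q\rangle .
$$
For bounded rank, aspect ratio, incoherence and condition number, their theory assumes $T\gtrsim\log^2d_2$ and a signal-to-noise ratio (SNR) condition. Their entrywise error rate, up to logarithms, and their limiting variances are those of $Td_1$ independent entries. Since $|V(\widehat M)-V(M)|\le\|\widehat M-M\|_{\max}$, their Proposition 1 also controls the optimal value. This raises two questions. *How few matchings reveal the value of the best one? Does the agreement with independent sampling survive when the sample size and SNR conditions are removed?*

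Under independent sampling, a small fraction of agents is observed unusually often. Under matching, nobody is observed more than $T$ times. Each agent has only $r$ latent coordinates, so one might expect this cap to be harmless once $T$ exceeds a multiple of $r$. We show that it can matter until $T$ is exponential in $r$.

### 1.1 Main contribution

All results concern one-to-one matching, mean rewards in $[0,1]$, a known noise law, and markets that grow while the other parameters stay fixed.

*Exponential lower bounds.* For every $T\ge2$, we construct two markets of rank $O(\log T)$ whose optimal values differ by $\Omega(1/\log T)$. With rank $O(\log^2T)$, the difference is at least $1/24$. Under Gaussian noise with $\sigma^2\ge18T$, no test based on $T$ matchings reliably separates the two markets, however large they are (Theorem 1). For 0/1 matrices, rank $O(\log T)$ rules out consistency even without noise (Theorem 2).

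*Upper bounds and separation from independent sampling.* We give a confidence interval that is valid for every matrix of rank at most $r$ (Theorem 3). It shows that the lower bound at accuracy $1/r$ is tight, in the worst case over noise levels, up to a factor $\log r$ in the exponent. For 0/1 matrices the exponent is tight up to a constant. Under independent sampling, the same construction has vanishing length with $\tau d_1$ entries, for any $\tau>0$ and any noise level. The exponential cost is therefore caused by the matching constraint.

*Exact thresholds for complete populations.* Under an injectivity condition on the reward kernel, the number of rounds needed does not grow with the rank, the noise or the market. For $r\ge12$ it is exactly three for consistent estimation, and exactly four for intervals that shrink while remaining valid over all rank-$r$ matrices (Theorem 4).

### 1.2 Related works

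*Matrix completion from matchings.* Duan et al. (2025) and Tang, Chen and Xu (2026) estimate the reward matrix from matching data. The latter prove a Frobenius-norm lower bound that is polynomial in the rank. Our bounds do not conflict with either paper, since they concern a regime where the matrix is not accurately recovered. Kong, Brunskill and Valiant (2020) showed for contextual bandits that an optimal value can be estimable before a good policy is learnable.

*Latent variable models.* Identification from three measurements is a familiar theme (Allman, Matias and Rhodes, 2009). The closest antecedent of our upper bounds is Vandermeulen and Scott (2019). They prove that a mixture of $m$ components is identifiable from groups of $2m-1$ observations. For linearly independent components, three observations identify the mixture and four determine it among all finite mixtures. Their lower bounds match moments of Bernoulli mixtures, as ours do. In our problem both sides are latent and groups overlap. The main difficulty is to fit exponentially many mixture components into rank $r$ without letting the tasks' other matches expose them.

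*Tree statistics.* Tree homomorphism counts characterize fractional isomorphism (Dvořák, 2010; Dell, Grohe and Rattan, 2018; Grebík and Rocha, 2022), which preserves the values of linear programs (Grohe, Kersting, Mladenov and Selman, 2014). Grohe, Rattan and Seppelt (2022) show that trees of bounded degree are strictly weaker than all trees. We know of no earlier exponential lower bound on the required degree in terms of the rank.

## 2 The Matching Problem

Fix a rational $\alpha\ge1$ and let $d_2=\alpha d_1$. Let $\mathcal R_r$ be the set of $d_1\times d_2$ matrices of rank at most $r$ with entries in $[0,1]$. Let $\mathcal R_r^{01}$ be its subset with entries in $\{0,1\}$. The noise variables are i.i.d., centered, sub-Gaussian and independent of everything else. Their law is known and may be a point mass at zero. Limits are taken as $d_1\to\infty$.

**One-to-one matching.** In round $t\in[T]$, an injection $j_t:[d_1]\to[d_2]$ is drawn uniformly and independently. We observe $j_t$ and $y_t^i=M(i,j_t(i))+\xi_t^i$ for all $i$. The law of the data is $\mathbb P_M$.

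**Independent sampling.** For a fixed $\tau>0$, we observe $\lceil\tau d_1\rceil$ independent uniform positions with their noisy rewards.

**Populations.** A population $P=(\mu,\nu)$ is a pair of laws on $[-1,1]^r$ such that $\langle u,v\rangle\in[0,1]$ on their supports. Populations form a weakly compact set $\mathcal P_r$. Those with $\langle u,v\rangle\in\{0,1\}$ form a closed subset $\mathcal P_r^{01}$. A market sampled from $P$ has independent hidden types $u_i\sim\mu$ and $v_j\sim\nu$, with $M(i,j)=\langle u_i,v_j\rangle$. The resulting law of the data is $\mathbb P_P$.

Every matrix of rank at most $r$ with entries in $[0,1]$ has a factorization of this form. To obtain one, choose a basis of rows with maximal volume. By Cramer's rule, all coefficients in this basis lie in $[-1,1]$. Hence any such matrix, with probability weights on its rows and columns, defines a population. We write $P_M$ for the population with uniform weights.

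Define
$$
V(P)=\sup\Big\{\int\langle u,v\rangle\,d\pi:\ \pi\ge0,\ \pi_1\le\mu,\ \pi_2\le\alpha\nu\Big\},
$$
where $\pi_1,\pi_2$ are the marginals of the plan $\pi$. Rewards are nonnegative, so we may also require $\pi_1=\mu$. Integrality of the bipartite matching polytope gives $V(P_M)=V(M)$. Moving a plan along optimal couplings gives
$$
|V(P)-V(P')|\le W_1(\mu,\mu')+\alpha W_1(\nu,\nu'),
$$
where $W_1$ is the Wasserstein distance for the $\ell_1$ norm. Thus $V$ is continuous, and $V(M)\to V(P)$ in probability for sampled markets.

**Tree moments.** A *pattern* $F$ is a finite tree whose two sides are labelled participants and tasks, with an integer $k_e\ge0$ on each edge. Its degree is its maximum vertex degree. Give its vertices independent types from $P$, and set
$$
t_F(P)=\mathbb E\prod_{e=ab\in F}\langle u_a,v_b\rangle^{k_e}.
$$
This is continuous in $P$. Two populations are *$T$-twins* if their moments agree on all patterns of degree at most $T$, whatever their depth.

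## 3 Lower Bounds for Matching Evaluation

The observed pairs form a graph of maximum degree at most $T$, so twins can be distinguished only through its cycles. Cycles carry little information if the noise is large or if few agents generate rewards. For the second case, put $\eta=1/(4T)$ and define the *dilution*
$$
P^\eta=\big((1-\eta)\delta_0+\eta\mu,\ (1-\eta)\delta_0+\eta\nu\big).
$$
The zero type earns nothing, so $V(P^\eta)=\eta V(P)$.

**Proposition 1 (indistinguishability).** *Let $P,P'$ be $T$-twins, and suppose that $T$ matchings are observed. The following hold for every market size.*

*(i) Under $N(0,\sigma^2)$ noise, $\mathrm{TV}(\mathbb P_P,\mathbb P_{P'})\le6T/\sigma^2$.*

*(ii) Under any noise law, $\mathrm{TV}(\mathbb P_{P^\eta},\mathbb P_{(P')^\eta})\le1/8$.*

Our main result constructs twins of very small rank with different optimal values.

**Theorem 1 (bounded rewards).** *There are absolute constants $c,r_0>0$ with the following property. Let $r\ge r_0$, and suppose that either*

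*(a) $T\le2^{cr}$ and $\varepsilon=1/r$, or*

*(b) $T\le2^{c\sqrt r}$ and $\varepsilon=1/50$.*

*Then there are finitely supported $T$-twins $P,P'\in\mathcal P_r$ with $V(P)-V(P')>2\varepsilon$. If the noise is $N(0,\sigma^2)$ with $\sigma^2\ge18T$, then*
$$
\liminf_{d_1\to\infty}\ \inf_{\widehat V}\ \sup_{M\in\mathcal R_r}\ \mathbb P_M\big(|\widehat V-V(M)|>\varepsilon\big)\ge\frac13 .
$$

**Theorem 2 (binary rewards).** *Let $r\ge16$ and $T\le2^{\lfloor r/8\rfloor}$. There are two finitely supported populations in $\mathcal P_r^{01}$ such that no estimator of $V(M)$ from $T$ matchings is consistent under both. This holds for every noise law, including zero noise.*

**Remark 1.** Because the populations are finitely supported, the sampled matrices have bounded rank, incoherence and condition number with probability tending to one. These are the structural assumptions of Duan et al. (2025), although the bounds on them depend on $T$. The difference in value behind Theorem 2 is positive but very small. Theorem 1 supplies the quantitative differences.

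## 4 Evaluating the Optimal Matching

We estimate tree moments by subgraph averages, in the spirit of Bickel, Chen and Levina (2011). We then report the optimal values compatible with those estimates. Under matching, call a pattern *available* if its degree is at most $T$. Under independent sampling, call every pattern available.

**Proposition 2 (moment estimation).** *For each available $F$, there are an estimator $\widehat t_F\in[0,1]$ and a constant $C_F\ge1$, independent of $M$ and $d_1$, such that*
$$
\mathbb E_M\big(\widehat t_F-t_F(P_M)\big)^2\le C_F/d_1 .
$$

**Proposition 3 (values of twins).** *If $P,P'\in\mathcal P_r$ are $T$-twins, then for every $\delta\in(0,1]$,*
$$
|V(P)-V(P')|\le2\delta+2\sqrt{\alpha(3/\delta)^r/T}.
$$
*In particular, populations that are $T$-twins for every $T$ have the same value.*

Enumerate the available patterns as $F_1,F_2,\dots$, and define
$$
\rho(t,t')^2=\sum_{n\ge1}\frac{(t_{F_n}-t'_{F_n})^2}{2^nC_{F_n}},\qquad
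\mathcal C=\big\{P\in\mathcal P_r:\rho(\widehat t,t(P))\le d_1^{-1/4}\big\}.
$$
The confidence interval is $\mathrm{CI}=[\min_{\mathcal C}V,\ \max_{\mathcal C}V]$, or $\{0\}$ if $\mathcal C$ is empty. Its binary version uses $\mathcal P_r^{01}$ in place of $\mathcal P_r$.

**Theorem 3 (confidence intervals).** *The interval covers $V(M)$ with probability at least $1-d_1^{-1/2}$ for every $M\in\mathcal R_r$. The binary version does so for every $M\in\mathcal R_r^{01}$. The following bounds hold uniformly over the data.*

*(a) For $\varepsilon\in(0,1]$ and $T\ge\alpha(9/\varepsilon)^{r+2}$ matchings, the length is at most $\varepsilon$ for all large $d_1$.*

*(b) For $T\ge2^{r+1}-1$ matchings, the length of the binary version tends to zero.*

*(c) Under independent sampling with any $\tau>0$, the length tends to zero.*

**Remark 2.** For fixed $\alpha$, the number of matchings that guarantees accuracy $1/r$ at all noise levels lies between $2^{\Omega(r)}$ and $2^{O(r\log r)}$. The threshold for consistency with binary rewards is $2^{\Theta(r)}$. Part (c) uses rare agents with many observations, so it may require a very large market.

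## 5 Extension: complete populations

Call $P$ *complete* if the functions
$$
u\mapsto\langle u,v\rangle^k,\qquad v\in\operatorname{supp}\nu,\quad k\ge0,
$$
span a dense subspace of $L^2(\mu)$, and the same holds with the sides exchanged.

A finite population with an invertible reward table is complete. So is any population in which $\mu$ and $\nu$ have Lebesgue densities. Indeed, suppose that $g$ is orthogonal to the displayed functions. Each polynomial $v\mapsto\int\langle u,v\rangle^kg\,d\mu$ then vanishes on a set of positive measure, hence identically. All moments of $g\,d\mu$ vanish, so $g=0$.

An interval is *honest* if $\liminf_{d_1}\inf_{M\in\mathcal R_r}\mathbb P_M(V(M)\in\mathrm{CI})\ge0.95$.

**Theorem 4 (three and four matchings).** *Fix $r\ge12$, $\alpha$ and the noise law.*

*(a) An estimator of $V(M)$ that is consistent under every complete $P\in\mathcal P_r$ exists if and only if $T\ge3$.*

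*(b) An honest interval whose length tends to zero in probability under every complete $P\in\mathcal P_r$ exists if and only if $T\ge4$.*

*The sufficiency statements hold for every $r$.*

The examples proving necessity have finitely many types, so the thresholds could be smaller for populations with densities. Two further questions remain open. At constant accuracy, our bounds leave the exponent between $\sqrt r$ and $r$. We also do not know whether a finite number of rounds, depending only on $r$ and $\alpha$, gives consistency on all of $\mathcal P_r$.

## 6 Proof Sketch of Theorem 1

*Step 1: Reduction to one hidden number.* Give each participant a parameter $\theta$. We arrange that her reward with a random task has a law $L_\theta$ that is affine in $\theta$. We also arrange that every task sees this same law from participants with parameter $\theta$. Patterns of degree $T$ then reveal only the first $T$ moments of $\theta$.

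*Step 2: Dependence of the value on $\theta$.* The top reward has probability proportional to $\theta$. In a large market, essentially every participant with $\theta>0$ can obtain it. On a grid of order $T^2$ points, the first $T$ moments leave the mass at zero undetermined by at least $1/2$.

*Step 3: A fine grid in small rank.* A four-state automaton turns $m$ fair coins into a coin of any bias $\theta\in2^{-m}\mathbb Z\cap[0,1)$. The reward counts the correct steps in a random transcript of this automaton, plus one for acceptance. Each check involves five bits, so the rank is $O(m)$. A sign symmetry makes the entire reward law affine in $\theta$, including the contribution of incorrect transcripts.

*Step 4: Constant accuracy.* For part (b), error-correcting codes separate the top reward from the others. We cancel their effect on the lower rewards using $O(m)$ adjustable coins, each of rank $O(m)$.

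## Appendix A: Proofs of Main Results

We first introduce the device used in the lower bounds. The lemmas are proved in Appendix C.

A *menu* is a finite probability space $(\Omega,q)$ with positive weights, together with a linear space $W$ of functions on $\Omega$. Its dimension is $\dim W$. A law $L$ is *balanced* for the menu if there is a finitely supported random function $f\in W$ such that:

- **(B1)** for every realization of $f$, the variable $f(\omega)$ with $\omega\sim q$ has law $L$;
- **(B2)** for every fixed $\omega$, the variable $f(\omega)$ has law $L$.

The point mass at zero is always balanced, and rescaling preserves balance. We use two further rules.

*Sum rule.* Given two menus, take the product probability space and the functions $f_1(\omega_1)+f_2(\omega_2)$. Drawing $f_1,f_2$ independently shows that the convolution of two balanced laws is balanced. The dimension is at most the sum of the dimensions. Taking one summand to be zero shows that each original law remains balanced.

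*Averaging rule.* Suppose that $L_1,\dots,L_k$ are balanced for one menu of dimension $D$. Take $k$ disjoint copies of equal mass, and assign the laws to them by a uniform cyclic shift. Then $k^{-1}\sum_iL_i$ is balanced for this menu of dimension $kD$. The random shift ensures (B2).

**Lemma 1.** *Let $\Pi$ be a finitely supported prior. Suppose that the laws $L_\theta=L_0+\theta\Delta$ on $[0,1]$, for $\theta\in\operatorname{supp}\Pi$, are balanced for one menu of dimension at most $r$. Let tasks draw $\omega\sim q$, let participants draw $\theta\sim\Pi$ and then the corresponding $f$, and let the reward be $f(\omega)$. This defines $P_\Pi\in\mathcal P_r$ with*
$$
V(P_\Pi)=\mathbb E_\Pi\max\operatorname{supp}L_\theta .
$$
*Its tree moments of degree at most $T$ depend only on $L_0$, $\Delta$ and the first $T$ moments of $\Pi$.*

**Lemma 2.** *Any $T+2$ distinct real numbers can be partitioned into the supports of two priors with the same first $T$ moments. For the set $\{0,1\}\cup\{4k^2:k\in[T]\}$, the prior containing zero gives it mass at least $1/2$.*

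The use of square nodes follows the dual polynomial for OR of Špalek (2008).

**Lemma 3.** *For $m\ge4$, there is a menu of dimension $8(m-2)$ for which $\mathrm{Bernoulli}(\phi)$ is balanced for every $\phi\in2^{-m}\mathbb Z\cap[1/4,3/4]$.*

### A.1 Proof of Theorem 1

Let $m$ be the least integer with $2^m>16T^2$, so that $5\le m\le2\log_2T+5$. Put $\Theta=2^{-m}\mathbb Z\cap[0,1/4)$. Rescaling Lemma 2 gives priors $\Pi,\Pi'$ on $\Theta$ with the same first $T$ moments and
$$
\Pi(\{0\})=0,\qquad \Pi'(\{0\})\ge1/2. \tag{1}
$$

**Construction for (a).** Write $\theta=\sum_{i=1}^mb_i2^{-i}$ with $b_i\in\{0,1\}$. For a state $z=(c,s)\in\mathbb F_2^2$ and a bit $x$, define
$$
g_i(z,x)=\begin{cases}(1,s+b_i),&c=0\text{ and }x=1,\\ z,&\text{otherwise.}\end{cases}
$$
Start from $z_0=(0,0)$ and apply $g_1,\dots,g_m$ with fair bits. The first bit equal to one occurs at step $i$ with probability $2^{-i}$. Hence the final value of $s$ is one with probability $\theta$.

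Now let $\omega=(x_1,z_1,\dots,x_m,z_m)$ be uniform on $\Omega=\mathbb F_2^{3m}$, with $z_i=(c_i,s_i)$. Define
$$
C_\theta(\omega)=\sum_{i=1}^m\mathbf 1\{z_i=g_i(z_{i-1},x_i)\},\qquad N_\theta(\omega)=C_\theta(\omega)+\mathbf 1\{s_m=1\}.
$$
Let $L_\theta$ be the law of $N_\theta/(m+1)$. The random function $f(\omega)=N_\theta(\omega+w)/(m+1)$, with $w$ uniform on $\Omega$, satisfies (B1) and (B2). Every such $f$ is a sum over $i$ of functions of $(z_{i-1},x_i,z_i)$. Thus one menu of dimension at most $32m$ serves all $\theta$.

We compute the generating function of $N_\theta$. Each $z_i$ is uniform and independent of $x_i$ and the earlier coordinates, so $C_\theta\sim\mathrm{Bin}(m,1/4)$.

Call $\psi$ *odd* if $\psi(c,s+1)=-\psi(c,s)$. The map $g_i$ commutes with flipping $s$. Therefore $G_i\psi(z)=\frac12\sum_x\psi(g_i(z,x))$ is odd whenever $\psi$ is. An odd function has mean zero, which gives
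$$
\mathbb E\Big[\lambda^{\mathbf 1\{z_i=g_i(z_{i-1},x_i)\}}\psi(z_i)\ \Big|\ (x_l,z_l)_{l<i}\Big]=\frac{\lambda-1}{4}\,G_i\psi(z_{i-1}).
$$
Apply this for $i=m,\dots,1$, starting from the odd function $\chi(c,s)=2\cdot\mathbf 1\{s=1\}-1$. Since $G_1\cdots G_m\chi(z_0)=2\theta-1$, we obtain
$$
\mathbb E\big[\lambda^{C_\theta}\chi(z_m)\big]=\Big(\frac{\lambda-1}4\Big)^m(2\theta-1).
$$
Also $\lambda^{\mathbf 1\{s_m=1\}}=\frac{1+\lambda}2+\frac{\lambda-1}2\chi(z_m)$. Consequently,
$$
\mathbb E\lambda^{N_\theta}=\frac{1+\lambda}{2}\Big(\frac{3+\lambda}{4}\Big)^m+(2\theta-1)\frac{(\lambda-1)^{m+1}}{2\cdot4^m}.
$$
Thus $L_\theta$ is affine in $\theta$, and its mass at one is $\theta4^{-m}$.

By Lemma 1 and (1), $P_\Pi$ and $P_{\Pi'}$ are $T$-twins whose values differ by at least $1/(2m+2)$. For suitable absolute constants in the theorem, the assumption on $T$ gives $32m\le r$. The difference is then at least $8/r>2\varepsilon$.

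**Construction for (b).** Put $n=8m$. We use integer rewards and divide by $3n$ at the end.

For each $j\in[m]$, there is a linear map $E_j:\mathbb F_2^j\to\mathbb F_2^n$ sending every nonzero vector to a word of Hamming weight at least $n/4$. Indeed, by Hoeffding's inequality, a random linear map fails with probability at most $2^je^{-n/8}<1$. On the uniform space $\mathbb F_2^m$, consider
$$
\omega\mapsto n-\operatorname{wt}\big(E_j((\omega_1,\dots,\omega_j)+w)\big),\qquad w\text{ uniform on }\mathbb F_2^j .
$$
This balances the law of a variable $S_j$ that equals $n$ with probability $2^{-j}$ and is otherwise at most $3n/4$. All these functions lie in the span of the constants and $nm$ characters.

For $\theta\in\Theta\setminus\{0\}$, choose $j\in[m]$ with $\phi=2^j\theta\in[1/4,1/2)$. Define the *signal* as
$$
S_j+nB+U,
$$
where the terms are independent, $B\sim\mathrm{Bernoulli}(\phi)$, and $U$ is uniform on $[n]$. For $\theta=0$, the signal is zero. Cyclic shifts balance the law of $U$ in dimension $n$. By Lemma 3 and the sum rule, one menu of dimension $O(m^2)$ balances all the signal laws.

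The event $\{S_j=n,B=1\}$ has probability $\theta$. On it, the signal is uniform on $\{2n+1,\dots,3n\}$. Off it, the signal is at most $\ell=11n/4$. For $x\in[\ell]$, let $R_\theta(x)$ be the probability that the event fails and the signal equals $x$. Put $R_0(x)=0$. Conditioning on $S_j$ and $B$ shows that
$$
nR_\theta(x)\in2^{-2m}\mathbb Z\cap[0,1].
$$

Define the *correction* as follows. Draw $x$ uniformly from $[\ell]$, and output $x$ with probability
$$
\phi_x=\tfrac12-\tfrac14nR_\theta(x),
$$
and zero otherwise. Lemma 3, with $2m+2$ in place of $m$, applies to every $\phi_x$. By the averaging rule, one menu of dimension $16m\ell=O(m^2)$ balances all the correction laws.

Place the signal and correction laws in a common menu by the sum rule. Average one copy of the signal law with eleven copies of the correction law. The dimension is still $O(m^2)$. The choice of $\phi_x$ gives
$$
R_\theta(x)+\frac{11\phi_x}{\ell}=\frac{11}{2\ell},
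$$
so the averaged law is
$$
\frac{\theta}{12}\,\mathrm{Unif}\{2n+1,\dots,3n\}+\frac{11}{24}\,\mathrm{Unif}[\ell]+\Big(\frac{13}{24}-\frac\theta{12}\Big)\delta_0 .
$$
This is affine in $\theta$. After division by $3n$, its largest support point is $1$ for $\theta>0$ and $11/12$ for $\theta=0$.

Lemma 1 and (1) give $T$-twins whose values differ by at least $1/24>2\varepsilon$. Their rank is $O(m^2)$, which is at most $r$ for suitable absolute constants.

**From twins to estimation error.** When $\sigma^2\ge18T$, Proposition 1(i) shows that the two error probabilities of any test sum to at least $2/3$. Consider the test that selects the population whose value is nearer to $\widehat V$. The two values differ by more than $2\varepsilon$, and $V(M)$ converges to the true one. So an error of the test implies $|\widehat V-V(M)|>\varepsilon$, outside an event of probability $o(1)$ that does not depend on $\widehat V$. The supremum over $M$ dominates the average under either population. ∎

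### A.2 Proof of Theorem 2

Apply Lemma 3 with $m=\lfloor r/8\rfloor+2$. It balances $2^{m-1}+1\ge T+1$ Bernoulli laws with positive parameters, in dimension at most $r$. The law $\mathrm{Bernoulli}(0)$ is also balanced.

Apply Lemma 2 to zero and $T+1$ of these parameters. Lemma 1 gives binary $T$-twins, one with value one and the other with a smaller value. Their dilutions are binary and still have different values. An estimator consistent under both would force the total variation distance to tend to one, contradicting Proposition 1(ii). ∎

### A.3 Proof of Theorem 3

For a rooted pattern $F$, let $h_F$ be the conditional expectation of the product defining $t_F$, given the type of the root. It takes values in $[0,1]$. Gluing patterns at their roots multiplies these functions. Attaching a new root by an edge of exponent $k$ applies the operator
$$
K_kg(u)=\int\langle u,v\rangle^kg(v)\,d\nu(v)
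$$
or its adjoint $K_k^*$.

Fix $s\ge1$. Let $\mathcal A_k$ consist of the participant-rooted patterns with root degree at most $k$ and all other degrees at most $s+2$. Let $A_k$ be the closed span of their functions in $L^2(\mu)$. Define $\mathcal B_k$ and $B_k$ in the same way for tasks.

Call $P$ *$s$-closed* if $A_{s+1}=A_s$ and $B_{s+1}=B_s$. Enumerate $\mathcal A_{s+1}\cup\mathcal B_{s+1}$ as $G_1,G_2,\dots$, and put
$$
\Phi_s(P)=\sum_n2^{-n}\|h_{G_n}\|^2 .
$$
Each squared norm is a tree moment of degree at most $2s+2$. In particular, $\Phi_s$ is continuous.

**Lemma 4.** *Let $P$ be $s$-closed, and let $P'$ be a $(2s+1)$-twin of $P$. Then $\Phi_s(P')\ge\Phi_s(P)$, with equality if and only if $P'$ is $s$-closed. In that case, $P$ and $P'$ are $T$-twins for every $T$.*

This is a flat extension argument in the spirit of Curto and Fialkow (1996). The isometry in its proof is analogous to the one in Theorem 13 of Grohe, Rattan and Seppelt (2022).

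**Coverage.** Proposition 2 gives $\mathbb E_M\rho(\widehat t,t(P_M))^2\le1/d_1$. By Markov's inequality, $P_M\in\mathcal C$ with probability at least $1-d_1^{-1/2}$.

**Length.** The moment sequences of two members of $\mathcal C$ are within $2d_1^{-1/4}$ in $\rho$. Any limit of such pairs therefore agrees on all available patterns. By compactness and continuity, the limit superior of the largest possible length is at most the supremum of $|V(P)-V(P')|$ over pairs that agree on those patterns.

For (a), Proposition 3 with $\delta=\varepsilon/3$ bounds this supremum by $8\varepsilon/9$. For (c), the same proposition shows that it is zero.

For (b), take $s=2^r-1$. A row $v\mapsto\langle u,v\rangle$ on $\operatorname{supp}\nu$ is determined by its values on a basis chosen from that support. A binary population thus has at most $2^r$ distinct rows, and $\dim A_k\le2^r$ for every $k$. The space $A_0$ consists of the constants, and $A_{k+1}=\operatorname{span}(A_kA_1)$. The chain increases strictly until it becomes constant, so $A_{s+1}=A_s$. The same holds for tasks.

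Every binary population is therefore $s$-closed. Since $T\ge2s+1$, Lemma 4 and Proposition 3 show that the supremum is zero. ∎

### A.4 Proof of Theorem 4

**Complete populations are 1-closed.** Take $s=1$. The definitions give $K_k^*A_2\subseteq B_1$ and $K_kB_1\subseteq A_1$. If $g\in A_2$ is orthogonal to $A_1$, then
$$
\|K_k^*g\|^2=\langle g,K_kK_k^*g\rangle=0\qquad\text{for every }k.
$$
The continuous functions $K_k^*g$ thus vanish on $\operatorname{supp}\nu$, and completeness gives $g=0$. Hence $A_2=A_1$, and symmetrically $B_2=B_1$.

**Sufficiency.** Sample the market from a complete $P$. Then $P_M\to P$ in probability, and $P_M\in\mathcal C$ with probability tending to one. By compactness, it suffices to consider limits of members of $\mathcal C$ along sequences on which $P_M\in\mathcal C$ and $P_M\to P$. Every such limit $P'$ is a $T$-twin of $P$.

If $T\ge4$, then $\Phi_1(P')=\Phi_1(P)$. Lemma 4 and Proposition 3 give $V(P')=V(P)$, so the interval of Theorem 3 shrinks.

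If $T\ge3$, let $\widehat V$ be the smallest value of $V$ among the minimizers of $\Phi_1$ on $\mathcal C$, or zero if $\mathcal C$ is empty. Each minimizer has $\Phi_1\le\Phi_1(P_M)$, so each limit of minimizers satisfies $\Phi_1(P')\le\Phi_1(P)$. Lemma 4 forces equality, and again $V(P')=V(P)$. Thus $\widehat V$ is consistent.

**Two rounds do not suffice for estimation.** Use the reward table $I_3$, with participant weights $p$ and task weights $q$ such that $p_kq_k=\kappa$ for all $k$. Its value is $\sum_k\min\{p_k,\alpha q_k\}$.

A pattern of degree at most two is a path. Delete its edges of exponent zero. A remaining component with $a$ participants and $b$ tasks has $|a-b|\le1$, and its moment is
$$
\sum_kp_k^aq_k^b=\begin{cases}3\kappa^a,&a=b,\\ \kappa^{\min(a,b)},&a\ne b.\end{cases}
$$
So populations with the same $\kappa$ are 2-twins.

For large $x$, put $S=1+x+1/x$, and let $y\ge1$ solve $5+2y+2/y=S^2$. Take
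$$
p=\frac{(1/x,1,x)}S,\quad q=\frac{(x,1,1/x)}S,\qquad p'=\frac{(1,1,y)}{2+y},\quad q'=\frac{(y,y,1)}{2y+1}.
$$
Both pairs have $\kappa=S^{-2}$. The first value is at least $1/S$, and the second is at most $(2+\alpha)/y=O(S^{-2})$. They differ for large $x$.

Both dilutions are complete, because on each side the constants and three coordinates span all functions on the four types. Proposition 1(ii) now rules out consistency for $T\le2$.

**Three rounds do not suffice for intervals.** Let $L_\theta=(1-\theta)\delta_{1/2}+\theta\delta_1$, realized by functions $f=(1+\mathbf 1_E)/2$ for random sets $E$.

For $P$, the task types are the six edges of the complete graph on four vertices, with equal weights. A uniform perfect matching $E$ balances $L_{1/3}$, and a uniform three-edge star balances $L_{1/2}$. Give these two parameters equal probability.

For $P'$, use twelve equally likely task types and a uniform set $E$ of size $12\theta$. Let $12\theta$ equal $0,5,10$ with probabilities $1/50,24/25,1/50$.

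Under both priors, $12\theta$ has mean five, variance one and third central moment zero. By Lemma 1, $P$ and $P'$ are 3-twins in $\mathcal P_{12}$, with values $1$ and $0.99$.

We check that the dilution of $P$ is complete. Consider a linear relation among the seven incidence vectors $\mathbf 1_E$, with coefficients $b_1,\dots,b_4$ on the stars. Comparing opposite edges gives $b_1+b_2=b_3+b_4$ and the two analogous equations. So all $b_i$ equal some $b$, and each matching has coefficient $-2b$. The coefficients sum to $-2b$.

The seven vectors therefore span $\mathbb R^6$ and are affinely independent. Polynomials in a reward can isolate each of the values $0,1/2,1$. On each side they give the constants, the indicator of the zero type, and the incidence functions. These span all functions on the types, which proves completeness.

Under either diluted population, an honest interval comes within $o(1)$ of that population's value with probability at least $0.95-o(1)$. By Proposition 1(ii), under the dilution of $P$ it comes within $o(1)$ of both values with probability at least $0.9-1/8-o(1)$. Its length cannot tend to zero when $T\le3$. ∎

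## Appendix B: Proof of Propositions

### B.1 Proof of Proposition 1

The observation multigraph has maximum degree at most $T$ and is independent of the types. On any forest inside it, the noiseless rewards have the same joint law under $P$ and $P'$. This is because they are bounded and all their mixed moments agree.

We count cycles, treating two parallel edges as a cycle. Write $(d)_k=d(d-1)\cdots(d-k+1)$. A cycle of length $2k$ has at most $(d_2)_k^2$ choices of vertices and $T^{2k}$ choices of rounds. If it uses $n_t$ edges from round $t$, these must be disjoint, so $n_t\le k$. Its probability is
$$
\prod_t\frac1{(d_2)_{n_t}}\le\frac1{(d_2)_k^2},
$$
since $(d_2)_n^{1/n}$ decreases in $n$. The expected number of such cycles is at most $T^{2k}$.

Keep each edge, or alternatively each vertex, independently with probability $\beta\le1/(2T)$. In either case,
$$
\mathbb P(\text{some cycle survives})\le\sum_{k\ge1}(\beta T)^{2k}\le2(\beta T)^2. \tag{2}
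$$

For (ii), reveal which agents were replaced by the zero type. Their rewards are zero under both populations. If the remaining graph is a forest, the conditional laws of the data agree. Now apply (2) with $\beta=1/(4T)$.

For (i), we may assume $\sigma^2\ge6T$. We compare Gaussian noise with erasures, following Polyanskiy and Wu (2017). Let $\varphi_a$ be the $N(a,\sigma^2)$ density. We have $\int\varphi_a\varphi_b/\varphi_c=e^{(a-c)(b-c)/\sigma^2}$. Hence, for $a,b,c\in[0,1]$,
$$
\int\frac{(\varphi_a-\varphi_b)^2}{\varphi_c}\le4\sinh(\sigma^{-2})\le\frac5{\sigma^2}.
$$

For laws $Q,Q'$ on $[0,1]$, write $Q-Q'=\mathrm{TV}(Q,Q')(Q_+-Q_-)$ with probability measures $Q_\pm$. The bound $\mathrm{KL}\le\chi^2$, convexity of $(x,y)\mapsto x^2/y$, and Pinsker's inequality give
$$
\mathrm{KL}(Q*\varphi_0\,\|\,Q'*\varphi_0)\le\frac5{\sigma^2}\mathrm{TV}(Q,Q')^2\le\beta\,\mathrm{KL}(Q\|Q'),\qquad\beta=\frac3{\sigma^2}.
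$$
Thus $I(Z;X+\xi)\le\beta I(Z;X)$ for any bit $Z$ and any $X\in[0,1]$. The right side is the information obtained when $X$ is revealed with probability $\beta$ and erased otherwise.

Let $Z$ be a fair bit selecting $P$ or $P'$. Replace the noisy rewards by erased versions one at a time. At each step, apply the last inequality conditionally on the graph and all other outputs. By the chain rule, the information about $Z$ does not decrease.

At the end there is no information unless a cycle survives. So (2) gives $I(Z;\text{data})\le2(\log2)(\beta T)^2$. Pinsker's inequality also gives $I(Z;\text{data})\ge\frac12\mathrm{TV}(\mathbb P_P,\mathbb P_{P'})^2$. Hence the distance is at most $2\beta T=6T/\sigma^2$. ∎

### B.2 Proof of Proposition 2

The noise moments are known. Solving a triangular system therefore gives polynomials $H_k$ with $\mathbb EH_k(x+\xi)=x^k$. Let $F$ have $p$ participants, $q$ tasks and $n=p+q-1\ge1$ edges. Implicit constants may depend on $F$, $\alpha$, $\tau$ and the noise law. Clipping to $[0,1]$ only reduces the error, and small $d_1$ can be absorbed into $C_F$.

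**Matching.** Properly color the edges of $F$ by rounds $c(e)\in[T]$. Call an injective, side-preserving map $\iota$ from $F$ to the agents *observed* if $j_{c(e)}(\iota(a))=\iota(b)$ for every edge $e=ab$. Put
$$
Z_\iota=\mathbf 1\{\iota\text{ observed}\}\prod_{e=ab}H_{k_e}\big(y_{c(e)}^{\iota(a)}\big),\qquad \widehat t_F=\frac{\alpha^{p-1}}{d_1}\sum_\iota Z_\iota .
$$
Any $l$ prescribed disjoint pairs occur in a given round with probability $1/(d_2)_l$. So $\iota$ is observed with probability $d_2^{-n}(1+O(1/d_1))$. Its edges use distinct noise variables. Moreover, $\alpha^{p-1}d_1^{-1}d_2^{-n}=d_1^{-p}d_2^{-q}$, and a fraction $O(1/d_1)$ of all maps is noninjective. Hence $\mathbb E\widehat t_F=t_F(P_M)+O(1/d_1)$.

By the same calculation, pairs of maps with disjoint images contribute $t_F(P_M)^2+O(1/d_1)$ to the second moment. An observed map is determined by the image of any one vertex. There are thus $O(d_1)$ observed maps, and each meets at most $(p+q)^2$ observed maps. Overlapping pairs contribute $O(1/d_1)$, which proves the bound.

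**Independent sampling.** Take $n$ observations indexed by the edges of $F$. Call them *compatible* if edges sharing a participant have the same row, and edges sharing a task have the same column. The kernel
$$
g=d_1^{n-p}d_2^{n-q}\,\mathbf 1\{\text{compatible}\}\prod_eH_{k_e}(y_e)
$$
has mean $t_F(P_M)$. Let $\widehat t_F$ be its average over all ordered tuples of distinct observations.

Compatibility consists of $n-1$ independent equalities between uniform indices, and the prefactor is the reciprocal of their probability. Condition on the observations at a set $S$ of $l\ge1$ edges. Since $S$ is a forest, at most $l-1$ independent equalities are internal to it. The others cancel their share of the prefactor. Thus the conditional mean of $g$ has second moment $O(d_1^{l-1})$.

By Cauchy–Schwarz, two tuples sharing $l$ observations have covariance $O(d_1^{l-1})$. Such pairs form a fraction $O(d_1^{-l})$ of all pairs. The variance is therefore $O(1/d_1)$. ∎

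### B.3 Proof of Proposition 3

We compare a primal solution for $P'=(\mu',\nu')$ with a dual solution for $P=(\mu,\nu)$.

**A plan with a square-integrable density.** The support of $\mu'$ lies in the unit ball of the seminorm $\|u\|=\sup_{v\in\operatorname{supp}\nu'}|\langle u,v\rangle|$. The usual volume bound partitions it into $N\le(3/\delta)^r$ Borel cells $D_x$ of diameter at most $2\delta$. Discard the null cells.

Take an optimal plan $\pi$ with $\pi_1=\mu'$, and let $q_x$ be the density of $\pi(D_x\times\cdot)$ with respect to $\nu'$. Then $\sum_xq_x\le\alpha$. Redraw the participant's type from $\mu'$ within its cell. The new plan has density $p(u,v)=q_x(v)/\mu'(D_x)$ for $u\in D_x$, and its reward is at least $V(P')-2\delta$. It satisfies
$$
\int p\,d\nu'=1,\qquad\int p\,d\mu'\le\alpha,\qquad\iint p^2\,d\mu'd\nu'=\sum_x\frac{\int q_x^2\,d\nu'}{\mu'(D_x)}\le\alpha N. \tag{3}
$$

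**Dual prices.** For every $\zeta>0$, there are Borel functions $\phi,\psi$ with values in $[0,1]$ such that
$$
\phi(u)+\psi(v)\ge\langle u,v\rangle\ \text{ on the supports},\qquad\int\phi\,d\mu+\alpha\int\psi\,d\nu\le V(P)+\zeta .
$$
For finite supports, this is linear programming duality followed by truncation at one. In general, round the types to fine finite subsets of their supports. Then raise $\phi$ by the resulting error in the reward, truncate, and use continuity of $V$.

**Coupling.** Put independent types on the $T$-regular bipartite tree. The twins induce the same law for the array of edge rewards. Draw this array first. Given it, draw types $(u,v)$ for $P$ and $(u',v')$ for $P'$ independently from their conditional laws. The joint law is invariant under side-preserving automorphisms, and $\langle u_a,v_b\rangle=\langle u'_a,v'_b\rangle$ on every edge.

Fix an edge $ab$. Let $\bar p_a$ and $\bar p_b$ be the averages of $p(u',v')$ over the $T$ edges at $a$ and at $b$. Dual feasibility and invariance give
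$$
V(P')-2\delta\le\mathbb E\big[p(u'_a,v'_b)(\phi(u_a)+\psi(v_b))\big]=\mathbb E[\bar p_a\phi(u_a)]+\mathbb E[\bar p_b\psi(v_b)].
$$
Given the primed type at its center, each average has $T$ independent terms. By (3), both $\mathbb E(\bar p_a-1)_+$ and $\mathbb E(\bar p_b-\alpha)_+$ are at most $\sqrt{\alpha N/T}$. The right side is thus at most $V(P)+\zeta+2\sqrt{\alpha N/T}$. Let $\zeta\to0$, and then exchange $P$ and $P'$. ∎

## Appendix C: Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

The rows of the reward table lie in $W$, so its rank is at most $r$. Let $x_\theta=\max\operatorname{supp}L_\theta$. By (B1), a participant with parameter $\theta$ can earn at most $x_\theta$. Consider the plan with density
$$
\mathbf 1\{f(\omega)=x_\theta\}\big/L_\theta(\{x_\theta\})
$$
relative to the product of the two type laws. Its marginals are these laws, by (B1) and (B2). It attains $\mathbb E_\Pi x_\theta$, which proves the formula for the value.

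Put $m_k(\theta)=\int x^k\,dL_\theta$, an affine function of $\theta$. Root a pattern $F$ at a task. We claim that, whatever the type of the root, the conditional moment is
$$
\prod_{\text{participants }a\in F}\ \mathbb E_\Pi\prod_{e\ni a}m_{k_e}(\theta).
$$
We use induction on the depth. Let $a$ be a child of the root. The subtrees rooted at the children of $a$ contribute constants, by the induction hypothesis. Given the pair $(\theta,f)$ at $a$, each edge to a child contributes $m_{k_e}(\theta)$ by (B1). Given $\theta$, the edge to the root contributes $m_{k_e}(\theta)$ by (B2). Different branches are conditionally independent, which proves the claim.

If $F$ has degree at most $T$, each factor is the expectation of a polynomial in $\theta$ of degree at most $T$. ∎

### C.2 Proof of Lemma 2

Give each node $x$ the weight $w(x)=\prod_{x'\ne x}(x-x')^{-1}$. By Lagrange interpolation, these weights annihilate all polynomials of degree at most $T$. Their positive and negative parts have equal mass, and normalizing them gives the priors.

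The signs alternate along the nodes. For the special set, zero and one therefore belong to different priors. Moreover,
$$
\frac{|w(4k^2)|}{|w(0)|}=\frac1{4k^2-1}\prod_{l\in[T]\setminus\{k\}}\frac{l^2}{|k^2-l^2|}=\frac{2}{4k^2-1}\cdot\frac{(T!)^2}{(T-k)!\,(T+k)!}\le\frac2{4k^2-1}.
$$
These bounds sum to at most one. Hence zero carries at least half the mass of its prior. ∎

### C.3 Proof of Lemma 3

Put $h=m-3$. Use $a_0=16$ types at level zero, and $a_j=8$ types at each level $1\le j<h$. Each type at level $j$ has probability $2^{j-m}$. There are $8(m-2)$ types, and their probabilities sum to one. Let $W$ contain all functions on them.

Set $Z_j=\sum_{i=j}^{h-1}a_i2^{i-j}$. Then $Z_0=2^m$, $Z_h=0$, and $a_j=Z_j-2Z_{j+1}$. Round each $\phi Z_j$ at random to an integer $c_j$, so that
$$
\mathbb Ec_j=\phi Z_j,\qquad |c_j-\phi Z_j|<1.
$$
In particular, $c_0=\phi2^m$ and $c_h=0$.

The integer $n_j=c_j-2c_{j+1}$ has mean $\phi a_j$ and differs from it by less than three. Since $2\le\phi a_j\le a_j-2$, we have $0\le n_j\le a_j$. Choose $n_j$ types uniformly at level $j$, and let $f$ be the indicator of all chosen types.

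Each type is chosen with probability $\mathbb En_j/a_j=\phi$, which is (B2). The chosen mass always equals
$$
2^{-m}\sum_j2^j(c_j-2c_{j+1})=2^{-m}c_0=\phi,
$$
which is (B1). ∎

### C.4 Proof of Lemma 4

Primes denote objects associated with $P'$. For $F\in\mathcal A_{s+1}$ and $G\in\mathcal A_s$, the inner product $\langle h_F,h_G\rangle$ is a tree moment of degree at most $2s+1$. It therefore equals $\langle h'_F,h'_G\rangle$. In particular, $h_G\mapsto h'_G$ extends to a surjective isometry $J:A_s\to A'_s$.

Since $P$ is $s$-closed, $h_F\in A_s$ for every $F\in\mathcal A_{s+1}$. The same inner products show that $Jh_F$ is the orthogonal projection of $h'_F$ onto $A'_s$. Thus $\|h'_F\|\ge\|h_F\|$, with equality exactly when $h'_F\in A'_s$. The task side is identical, and we also call its isometry $J$. This proves the statement about $\Phi_s$.

Suppose now that $P'$ is $s$-closed, so that $Jh_F=h'_F$ on $\mathcal A_{s+1}\cup\mathcal B_{s+1}$. For $F\in\mathcal A_1$, we claim that
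$$
h_Fx\in A_s\quad\text{and}\quad J(h_Fx)=h'_F\,Jx\qquad\text{for all }x\in A_s. \tag{4}
$$
This holds for $x=h_G$ with $G\in\mathcal A_s$ by gluing, and it extends by linearity and continuity. Iterating gives (4) for every $F\in\mathcal A_s$.

Next fix $x\in A_s$ with $x$ and $Jx$ bounded. Extending (4) in its other factor gives $xy\in A_s$ and $J(xy)=Jx\,Jy$ for every $y\in A_s$. Checking on generators also gives $K_kB_s\subseteq A_s$ and $JK_k=K'_kJ$ on $B_s$. The corresponding statements hold with the sides exchanged.

Every rooted pattern is built from single vertices by gluing and by attaching new roots. By induction, its function $h_F$ lies in $A_s$ or $B_s$ and satisfies $Jh_F=h'_F$. Since $J1=1$,
$$
t_F(P)=\langle h_F,1\rangle=\langle h'_F,1\rangle=t_F(P')
$$
for every pattern $F$. ∎
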